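# The Duality Theorem of Linear Programming in the Higher Duals of a Banach Space

Claude

*Autonomous unpublished manuscript*

The dual of a linear program in Banach spaces is again a linear program in Banach spaces, and can be dualized in its turn. For linear *equations* nothing is lost on the way: an operator has closed range exactly when all its iterated adjoints do. Bratton¹ proved a duality theorem for linear *inequalities* and connected it with the extension of positive functionals. We study how far these properties carry over to the higher duals, when the data are allowed to range over those duals. It turns out that no finite number of duals settles the matter.

There are three results.

- For each $k\ge1$, every non-reflexive Banach space can be ordered so that a program in one variable obeys the duality theorem, for all data, in the duals of orders $0,2,\dots,2k-2$, and in no later even dual (Theorem 1).
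- For each infinite-dimensional Banach space $E$, we find all the possible sets of orders at which positive functionals extend from the iterated annihilators of a closed subspace. The answer depends only on whether $\dim E''/E$ is $0$, $1$, or larger (Theorem 2).
- Suppose that a program with free variables has the unit ball as its feasible set, and has no duality gap for any objective. Its worst ratios of dual to primal value in the successive even duals can form any bounded nondecreasing sequence starting at $1$, and no other. All these sequences occur with variables in $c_0$ and constraints in $C[0,1]$ (Theorem 3).

## §1 - Programs and their higher duals

All spaces are real Banach spaces, and $B$ denotes the closed unit ball of the space in question. We write $E_n$ for the $n$-th dual of $E=E_0$, and $T_n$ for the $n$-th adjoint of a bounded operator $T$. We regard $E_n$ as a subspace of $E_{n+2}$.

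An ordering of $E$ is given by a closed convex cone $P=P_0$. The duals are ordered by the positive polars $P_{n+1}=P_n^{\oplus}\subset E_{n+1}$. For a closed subspace $V=V_0$, put $V_{n+1}=V_n^{\perp}$.

Given ordered spaces $E,F$, an operator $T:E\to F$, and data $a\in E_1$, $b\in F$, there are two programs:

(I) Maximize $\langle x,a\rangle$ subject to $x\ge0$, $Tx\le b$.

(II) Minimize $\langle b,y\rangle$ subject to $y\ge0$, $T_1y\ge a$.

We say that they *obey the duality theorem* when the following hold.

(D 1) If one program is feasible, its value is finite exactly when the other is feasible.

(D 2) If one program has a solution, so has the other, and the values agree.

By §2 of Bratton's paper, these amount to the five conclusions of his Theorem 2. The programs *of order $2j$* are those formed with $T_{2j}$ and data $a\in E_{2j+1}$, $b\in F_{2j}$.

Following Bratton, $V$ is *of type $\varepsilon$* if every positive continuous functional on $V$ has a positive continuous extension to $E$. It is *of type Q* if the image of $P$ in $E/V$ is closed. Give each $E_n$ its norm topology. Put $\varepsilon_n=1$ or $0$ according as $V_n$ is or is not of type $\varepsilon$ in $E_n$, and define $q_n$ likewise for type Q. With $S_n=P_n+V_n$, Bratton's Prop. 1 and the definition of type Q give

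$$\varepsilon_n=1\iff S_{n+1}\text{ is weak-* closed},\qquad q_n=1\iff S_n\text{ is norm closed}.$$

At order $0$, duality gaps have long been known,² and Mirkil³ showed that in finite dimensions only polyhedral cones make every subspace of type $\varepsilon$. Conditions involving a uniform bound have a good duality theory⁴ (see the remark in §2). The closest work I know is that of Correa, Hantoute and López.⁵ They compare a program with its relaxation in the second dual, and give examples where the values differ. Silber and Ostrovskii⁶ obtain a different hierarchy in every non-reflexive space, by iterating weak-* limits of convex sets within the first dual. I know of no earlier example in which duality fails for the first time at a prescribed high order.

For a convex set $A\subset E$, put $A^{[0]}=A$, and let $A^{[j+1]}$ be the weak-* closure of $A^{[j]}$ in $E_{2j+2}$. For a continuous seminorm $g$, let $g^{[j]}$ be its $j$ times iterated biconjugate, a seminorm on $E_{2j}$. Write $\operatorname{cone}A=\mathbb R_+A$. The standard facts (A1)–(A5) used below are collected in the appendix.

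## §2 - What passes downward

**Lemma 1** - *Let $R:E\to Y$ be a bounded surjection with kernel $V$. Let $L\subset Y$ be convex, and suppose that each of $L$ and $R(P\cap B)$ lies in a positive multiple of the other. Then for all $j\ge0$,*

$$S_{2j}=R_{2j}^{-1}\big(\operatorname{cone}L^{[j]}\big).$$

*Hence $S_{2j}$ is norm closed exactly when $\operatorname{cone}L^{[j]}$ is. If $R_{2j}$ is an adjoint operator and this cone is weak-\* closed, so is $S_{2j}$.*

The operator $R_{2j}$ is onto and has kernel $V_{2j}$. By (A1) and (A2), it maps $P_{2j}\cap B$ onto $(R(P\cap B))^{[j]}$. This gives the formula. The rest follows from continuity and the open mapping theorem. Q.E.D.

The lemma also applies to $(E_1,P_1,V_1)$, with $R$ the restriction of functionals to $V$. It then describes the sets $S_{2j+1}$.

Call $n$ a *drop* of a sequence $(e_n)_{n\ge0}$ if $e_{n+2}<e_n$.

**Prop. 1** - *Each of the sequences $e_n=\varepsilon_n$ and $e_n=q_{n+1}$ satisfies $e_{n+2}\le e_n$ for all $n\ge0$, and has at most $\dim E_2/E$ drops.*

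Proof: Restriction to $E_n$ is a weak-* continuous contractive projection $\pi:E_{n+3}\to E_{n+1}$. It maps $S_{n+3}$ into $S_{n+1}$, and $S_{n+1}\subset S_{n+3}$. Therefore

$$S_{n+1}=S_{n+3}\cap E_{n+1},\qquad S_{n+1}\cap B=\pi(S_{n+3}\cap B).$$

The first identity shows that norm closedness passes downward. The second, with the Krein–Šmulian theorem, does the same for weak-* closedness. In particular, there is at most one drop of each parity.

Suppose that $V_n$ is reflexive. Let $L$ be the set of restrictions to $V_n$ of the elements of $P_{n+1}\cap B$. It is weakly compact, so $L^{[1]}=L$. By Lemma 1, each of $\varepsilon_n,\varepsilon_{n+2},q_{n+1},q_{n+3}$ equals $1$ exactly when $\operatorname{cone}L$ is closed. So $n$ is not a drop.

Thus an even drop requires $V$ to be non-reflexive, and an odd drop requires $E/V$ to be non-reflexive. Either makes $E$ non-reflexive. If both occur, an element of $V_2\setminus V$ and an element of $E_2\setminus(E+V_2)$ are independent modulo $E$.⁷ Q.E.D.

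**Remarks** - 1. Suppose that every positive functional on $V$ has a positive extension of at most $c$ times its norm. Let $C$ be the cone of these functionals. Lemma 1 applies with $L=C\cap B$, and $\operatorname{cone}L^{[j]}=C^{[j]}$ by (A2). Hence $\varepsilon_{2j}=1$ for all $j$.

2. The number $q_0$ is left out of Prop. 1 for a reason. Take $\ell_1$ with its usual cone, and let $V$ be the kernel of the map $R$ sending the $n$-th unit vector to $(1,1/n)$. Then $R(P)$ is not closed, while the closure of $R(P\cap B)$ is a triangle. So $q_0=0$ and $q_2=1$.

## §3 - The interlacing lemma

All our examples come from a decreasing sequence of seminorms which tends to zero pointwise on the even duals of order less than $2k$, but not on the dual of order $2k$.

Let $\Gamma$ be the set of finite strictly increasing sequences $\mathbf n=(n_1,n_2,\dots)$ of positive integers, including the empty one. Fix $k\ge1$. A *grid* is a sequence $\mathbf m=(m_0<m_1<\dots<m_k)$ of positive integers. Its *box* consists of the $\mathbf n\in\Gamma$ of length at least $k$ such that

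$$m_{i-1}\le n_i<m_i\qquad(1\le i\le k).$$

For $\nu\in\ell_1(\Gamma)$ put

$$\beta^k_m(\nu)=\sup\Big\{\sum_{\mathbf n\in\operatorname{box}\mathbf m}|\nu(\mathbf n)|\ :\ m_0\ge m\Big\}.$$

These seminorms are dominated by the norm and decrease in both $m$ and $k$. They are lower semicontinuous for the weak-* topology given by $c_0(\Gamma)$.

**Interlacing lemma** - *If $0\le j<k$, then $(\beta^k_m)^{[j]}(z)\to0$ as $m\to\infty$, for every $z$ in the $2j$-th dual of $\ell_1(\Gamma)$.*

Proof: Sequences shorter than $k$ play no part, so by (A3) we may discard them from $\Gamma$. For $j=0$, we have $\beta_m^k(\nu)\le\sum_{n_1\ge m}|\nu(\mathbf n)|\to0$. Assume now $1\le j<k$.

Let $G_m\subset\ell_\infty(\Gamma)$ be the set of functionals dominated by $\beta_m^k$. It is the weak-* closed convex hull of the functions of modulus at most $1$ supported in a box with $m_0\ge m$. By (A3),

$$(\beta_m^k)^{[j]}(z)=\sup\{\langle h,z\rangle:h\in G_m^{[j-1]}\}.\tag{1}$$

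Let $\mathcal M\subset\ell_\infty(\Gamma)^k$ consist of the tuples $\Phi=(\Phi_1,\dots,\Phi_k)$ of the form $\Phi_i(\mathbf n)=f(n_i)$, with $f:\mathbb N\to[0,1]$ nonincreasing. This set is convex and weak-* compact. For every $h\in G_m$ there is a $\Phi\in\mathcal M$ with

$$|h|\le 1_{\{n_1\ge m\}},\qquad |h|\le k(\Phi_i-\Phi_{i+1})\quad(1\le i<k).\tag{2}$$

Indeed, for $h$ supported in the box of $\mathbf m$, take $f(r)=k^{-1}\#\{i\ge1:r<m_i\}$. The general case follows because the pairs $(h,\Phi)$ satisfying (2) form a weak-* compact convex set.

The positive cones of the higher duals are weak-* closed. Taking weak-* cluster points $j-1$ times, we find for each $h\in G_m^{[j-1]}$ a $\Phi\in\mathcal M^{[j-1]}$ which still satisfies (2).

We next describe $\mathcal M^{[j-1]}$. Put $\chi_r=(1_{\{n_1\le r\}},\dots,1_{\{n_k\le r\}})$. Then $\mathcal M$ is the set of countable convex combinations of $0$, $(1,\dots,1)$ and the $\chi_r$.

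The sequence $(\chi_r)$ is bounded and increasing. For each $s\ge1$, it therefore converges weak-* in the $2s$-th dual of $\ell_\infty(\Gamma)^k$ to its supremum $\zeta_s$ in that space. Now the countable convex combinations of a countable weak-* compact set form a weak-* compact set, since they are the barycenters of its probability measures. By induction, every $\Phi\in\mathcal M^{[j-1]}$ is thus a norm-convergent sum

$$\Phi=\alpha(1,\dots,1)+\sum_{r\ge1}\alpha_r\chi_r+\sum_{s=1}^{j-1}\alpha'_s\zeta_s\tag{3}$$

with nonnegative coefficients of total at most $1$.

By (A4), identify the $(2j-2)$-th dual of $\ell_\infty(\Gamma)$ with a space $C(\Omega)$. The sets $\{n_1=r\}$ correspond to disjoint clopen sets $\Omega_r$. At each $\omega\in\Omega$, the tuple $\zeta_s(\omega)$ is a nonincreasing string of zeros and ones. It therefore changes value in at most one of its $k-1$ steps.

Only $j-1<k-1$ such strings occur in (3). Hence there is a step $i$, depending on $\omega$, at which none of them changes. For this $i$, (2) and (3) give

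$$|h(\omega)|\le k\sum_r\alpha_r\,1_{\Omega_1\cup\dots\cup\Omega_r}(\omega).$$

Together with the first inequality in (2), this shows that $|h|\le1$ and that $h$ vanishes outside $\bigcup_{r\ge m}\Omega_r$. Finally, $z$ is a finite measure on $\Omega$. So (1) is at most $\sum_{r\ge m}|z|(\Omega_r)$, which tends to $0$. Q.E.D.

The failure at order $2k$ comes from taking one limit in each successive dual, a familiar device.⁸

**Lemma 2** - *Let $D\subset W$ be bounded and convex, and let $g_m$ be continuous seminorms on $W$. Suppose given $y_{\mathbf n}\in D$ for each $\mathbf n$ of length $k$, and a functional $\varphi_{\mathbf m}$ with $|\varphi_{\mathbf m}|\le g_{m_0}$ for each grid. Suppose that whenever $n_1<m_1$ and $m_{i-1}\le n_i<m_i$ for $2\le i\le k$, the number $\langle y_{\mathbf n},\varphi_{\mathbf m}\rangle$ equals $c$ if $n_1\ge m_0$, and $c'$ otherwise.*

*Then there are $z_r\in D^{[k-1]}$ and $\psi_m\in W_{2k-1}$ such that $\psi_m\le g_m^{[k]}$ on $W_{2k}$ and*

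$$\langle z_r,\psi_m\rangle=c\quad(r\ge m),\qquad\langle z_r,\psi_m\rangle=c'\quad(r<m).$$

*Any weak-\* cluster point $z_\infty$ of $(z_r)$ in $W_{2k}$ lies in $D^{[k]}$ and has $\langle\psi_m,z_\infty\rangle=c$ for all $m$.*

Proof: Take weak-* limits along a free ultrafilter. With $m_0=m$ fixed, let $m_k,m_{k-1},\dots,m_1$ tend to infinity in turn in $\varphi_{\mathbf m}$, taking the limits in $W_1,W_3,\dots,W_{2k-1}$ respectively. The result $\psi_m$ is dominated by $g_m^{[k]}$, by (A3).

With $n_1=r$ fixed, let $n_k,\dots,n_2$ tend to infinity in turn in $y_{\mathbf n}$, taking the limits in $W_2,\dots,W_{2k-2}$. Call the result $z_r$. Then

$$\langle z_r,\psi_m\rangle=\lim_{m_1}\lim_{n_2}\lim_{m_2}\cdots\lim_{n_k}\lim_{m_k}\langle y_{\mathbf n},\varphi_{\mathbf m}\rangle,$$

which has the stated value. The last assertion follows on letting $r\to\infty$. Q.E.D.

## §4 - From seminorms to cones

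Let $D\subset W$ be bounded, closed and absolutely convex, and let $g_1\ge g_2\ge\cdots$ be continuous seminorms on $W$. For $z\in W_{2j}$ and $u\in\mathbb R$ put

$$\lambda_j(z)=\lim_m g_m^{[j]}(z),\qquad \mu_j(z,u)=\max\Big\{u,\ \sup_m m\big(g_m^{[j]}(z)-u\big)\Big\}.$$

Here $\lambda_j$ is a continuous seminorm, and $\mu_j$ is sublinear with values in $[0,\infty]$. Put also

$$C_j=\{(z,u):u\ge0,\ z\in uD^{[j]}\},\qquad L=\{y\in C_0:\mu_0(y)\le1\}.\tag{4}$$

The cone $C_j$ is closed, and weak-* closed for $j\ge1$. The set $L$ is bounded, closed and convex, and contains $0$.

**Lemma 3** - *Every $y\in L^{[j]}$ lies in $C_j$ and has $\mu_j(y)\le1$. Conversely, let $y=(z,u)\in C_j$ and $\lambda_j(z)<u$. Then $\mu_j$ is finite and continuous near $y$, and $y\in\mu_j(y)L^{[j]}$.*

Proof: Put

$$A=\{(w,u)\in C_0:u\le1\},\qquad U_m=\{(w,u):g_m(w)\le u+1/m\}.$$

Then $L=A\cap\bigcap_mU_m$. The sets $A^{[j]}$ and $U_m^{[j]}$ are given by the same formulas with $C_j$ and $g_m^{[j]}$. This proves the first assertion.

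For the second, choose $m$ with $g_m^{[j]}(z)<u$. Near $y$, the terms of index at least $m$ in $\mu_j$ are negative. So there $\mu_j$ is a maximum of finitely many continuous functions.

Scale $y$ so that $\mu_j(y)=1$, and put $U=\{(w,u):g_m(w)\le u\}$. The point $(0,1)\in A$ is interior to $U$ and to every $U_i$. By (A2),

$$y\in(A\cap U_1\cap\dots\cap U_{m-1}\cap U)^{[j]}\subset L^{[j]}.\qquad\text{Q.E.D.}$$

**Prop. 2** - *Let $Y$ be non-reflexive and $k\ge1$. There is a bounded closed convex set $L\subset Y$, containing $0$, with the following properties.*

*(a) Some $\kappa\in Y_1$ satisfies $\|y\|\le\kappa(y)$ on $L$.*

*(b) For $j<k$, $\operatorname{cone}L^{[j]}$ is norm closed, and weak-\* closed if $j\ge1$. For each of its points $y$, some $\varphi\in Y_{2j+1}$ satisfies $\varphi\le1$ on $L^{[j]}$ and $\varphi(y)=\min\{s\ge0:y\in sL^{[j]}\}$.*

*(c) For $j\ge k$, $\operatorname{cone}L^{[j]}$ is not norm closed.*

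*If $Y$ is the dual of a separable space, one can also make $L$ weak-\* compact and $\operatorname{cone}L$ weak-\* closed.*

Proof: Up to isomorphism, $Y=W\times\mathbb R$ with $W$ non-reflexive. We need a biorthogonal system $w_r\in W$, $h_r\in W_1$ in which the $w_r$ and the partial sums of the $h_r$ are bounded. A triangular system $(x_r,f_r)$, as in (A5), supplies one: take $w_r=x_r$ and $h_r=f_r-f_{r+1}$.

If $Y$ is the dual of a separable space, split that space instead, and take the triangular system in the resulting predual of $W$. Pass to a subsequence along which $f_r\to f$ weak-*. Put $w_r=f_r-f$ and $h_r=x_r-x_{r-1}$, with $x_0=0$. Now $w_r\to0$ weak-*, and the $h_r$ are weak-* continuous.

Put $\theta=k-\frac12$, and define

$$y_{\mathbf n}=\sum_{i=1}^k(-1)^iw_{n_i},\qquad \varphi_{\mathbf m}=\frac1\theta\sum_{i=1}^k(-1)^i\!\!\sum_{m_{i-1}\le r<m_i}\!\!h_r,\qquad g_m=\sup_{m_0\ge m}|\varphi_{\mathbf m}|.$$

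Terms beyond the length of $\mathbf n$ are omitted. Let $\Lambda:\ell_1(\Gamma)\to W$ send the unit vectors to the $y_{\mathbf n}$. Let $D$ be the norm closure of $\Lambda(B)$, and define $L$ by (4). Then (a) holds with $\kappa$ a multiple of the coordinate $u$.

In the dual case the $y_{\mathbf n}$ form a countable weak-* compact set. So $D=\Lambda(B)$ is weak-* compact, and the $g_m$ are weak-* lower semicontinuous. Hence $L$ is weak-* compact and $C_0$ is weak-* closed.

*Proof of (b).* The number $\theta\langle y_{\mathbf n},\varphi_{\mathbf m}\rangle$ is a sum of at most $k$ terms, each $0$ or $\pm1$. It equals $k$ on the box of $\mathbf m$.

Conversely, suppose that its modulus is $k$. Then each of $n_1,\dots,n_k$ lies in one of the $k$ intervals of the grid, and consecutive ones lie in intervals of opposite parity. As the $n_i$ increase, $n_i$ must lie in the $i$-th interval. So the modulus is at most $k-1$ off the box, and

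$$\theta\,g_m(\Lambda\nu)\le(k-1)\|\nu\|+\beta^k_m(\nu).$$

By (A1), (A3) and the interlacing lemma,

$$\lambda_j\le(k-1)/\theta<1\quad\text{on }D^{[j]}\qquad(j<k).\tag{5}$$

For $j=0$ we have also used the continuity of $\lambda_0$, to pass to the closure $D$.

Lemma 3 now applies at every nonzero point of $C_j$. Thus $\operatorname{cone}L^{[j]}=C_j$, and the minimum in (b) is $\mu_j(y)$. For $y\neq0$, take for $\varphi$ a subgradient of $\mu_j$ at $y$, which exists by continuity. For $y=0$, take $\varphi=0$.

*Proof of (c).* Apply Lemma 2, with $c=k/\theta$ and $c'=(k-1)/\theta$. Put

$$z'=\sum_{r\ge1}\big(r^{-1/2}-(r+1)^{-1/2}\big)z_r\in D^{[k-1]},\qquad z=\tfrac12(z_\infty+z')\in D^{[k]}.$$

We have $g_m\le k/\theta$ on $D$, so $\lambda_k(z_\infty)\le k/\theta$. By (5), $\lambda_k(z')=\lambda_{k-1}(z')\le(k-1)/\theta$. Hence $\lambda_j(z)\le1$ for all $j\ge k$. By Lemma 3, $(tz,1)\in\operatorname{cone}L^{[j]}$ for $0\le t<1$.

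On the other hand,

$$g_m^{[j]}(z)\ge\langle\psi_m,z\rangle=\frac{k+(k-1)+m^{-1/2}}{2\theta}=1+\frac{m^{-1/2}}{2\theta}.$$

So $\mu_j(z,1)=\infty$, and the limit $(z,1)$ is not in the cone. Q.E.D.

## §5 - The duality theorem in the higher duals

**Theorem 1** - *Let $F$ be a non-reflexive Banach space and $k\ge1$. Give $\mathbb R$ its usual order. There are a pointed closed convex cone in $F$ and an operator $T:\mathbb R\to F$ such that the programs of order $2j$ obey the duality theorem for all $a\in\mathbb R$, $b\in F_{2j}$ if and only if $j<k$.*

Proof: Write $F=Y\times\mathbb R$, and take $L\subset Y$ from Prop. 2. Order $F$ by the cone $\{(y,s):s\ge0,\ y\in sL\}$. The positive cone of $F_{2j}$ is given by the same formula with $L^{[j]}$.

Put $Tx=(0,-x)$. For $b=(y,s)$, let $\mu(y)$ be the least $t\ge0$ with $y\in tL^{[j]}$, or $\infty$ if there is none. Writing the dual variable as $(-\varphi,\tau)$, the programs become

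(I) Maximize $ax$ subject to $x\ge0$, $x\ge\mu(y)-s$.

(II) Minimize $\tau s-\varphi(y)$ subject to $0\le\tau\le-a$, and $\varphi\le\tau$ on $L^{[j]}$.

Let $j<k$. If $a>0$, then (II) is infeasible, and (I) is infeasible or unbounded. If $a\le0$, then (II) is feasible, and there are three cases.

1. $\mu(y)=\infty$. Then (I) is infeasible. Separating $y$ from the closed set $\operatorname{cone}L^{[j]}$ shows that (II) is unbounded.
2. $\mu(y)\le s$. Then $0$ is feasible in both programs, with value $0$.
3. $s<\mu(y)<\infty$. Take $x=\mu(y)-s$ and $\tau=-a$, and let $\varphi$ be $-a$ times the functional in Prop. 2(b). These are feasible, and both give the value $a(\mu(y)-s)$.

Feasible points with equal values are solutions. So (D 1) and (D 2) hold in every case.

Let $j\ge k$. Take $a=0$, and take $y$ in the norm closure of $\operatorname{cone}L^{[j]}$ but outside that cone. Then (I) is infeasible. Every $\varphi$ feasible in (II) has $\varphi(y)\le0$, so $0$ solves (II). Both (D 1) and (D 2) fail. Q.E.D.

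**Remark** - No reflexive $F$ admits such an example, since its programs of all even orders coincide.

## §6 - The types ε and Q in the higher duals

The restrictions of Prop. 1 are the only ones, in every infinite-dimensional space.

**Theorem 2** - *Let $E$ be an infinite-dimensional Banach space, and $(e_n)_{n\ge0}$ a sequence of zeros and ones. The following are equivalent.*

*(1) For some closed convex cone and closed subspace of $E$, $\varepsilon_n=e_n$ for all $n$.*

*(2) For some closed convex cone and closed subspace of $E$, $q_{n+1}=e_n$ for all $n$.*

*(3) $e_{n+2}\le e_n$ for all $n$, and the number of drops is at most $\dim E_2/E$.*

By Prop. 1, it remains to deduce (1) and (2) from (3). The even terms will be controlled by a subspace and the odd terms by the quotient. The following lemma joins the two without requiring a complement.

**Lemma 4** - *Let $Z$ be a closed subspace of $X$. Let $M\subset Z_1$ be weak-\* compact and convex. Let $L\subset X/Z$ be bounded, closed and convex, with property (a) of Prop. 2. Suppose that both sets contain $0$.*

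*Then there are $P$ and $V$ in $X\times\mathbb R^2$ for which Lemma 1 describes the $S_{2j}$ by the set $L\times[0,1]$, and the $S_{2j+1}$ by the set $(-M)\times[0,1]$.*

We may scale $M$ into the unit ball. Let $\pi:X\to X/Z$ be the quotient map, and put

$$\sigma(x)=\max\{f(x):f\in X_1,\ \|f\|\le1,\ f|_Z\in M\}.$$

Then $0\le\sigma\le\|\cdot\|$. By the Hahn–Banach theorem, $\sigma|_Z$ is the support function of $M$. Give $X\times\mathbb R^2$ the maximum norm, and set

$$P=\{(x,s,t):s,t\ge0,\ \pi x\in sL,\ \sigma(x)\le t+2\kappa(\pi x)\},\qquad V=Z\times\mathbb R\times\{0\}.$$

The set $P$ is a closed convex cone.

The surjection $(x,s,t)\mapsto(\pi x,t)$ has kernel $V$ and maps $P\cap B$ into $L\times[0,1]$. Conversely, given $(y,t)\in L\times[0,1]$, lift $y$ to an $x$ with $\|x\|\le2\|y\|$. Then $\sigma(x)\le2\kappa(y)$, so $(x,1,t)\in P$. These lifts are uniformly bounded. This settles the even orders.

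Now let $(f,\alpha,\beta)\in P_1\cap B$. Testing on $(0,1,0)$ and $(0,0,1)$ gives $\alpha,\beta\in[0,1]$. Testing on $(z,0,\sigma(z))$ for $z\in Z$ gives $-f|_Z\in\beta M\subset M$. So the restriction to $V$ lies in $(-M)\times[0,1]$.

Conversely, extend any element of $M$ to an $f$ with $\|f\|\le1$, and let $\alpha\in[0,1]$. Then $(2\kappa\circ\pi-f,\alpha,1)$ lies in $P_1$ and restricts to $(-f|_Z,\alpha)$. These extensions are uniformly bounded. The lemma is proved.

Assume (3). Let $k$ be the number of even $n$ with $e_n=1$, and $l$ the number of odd $n$ with $e_n=1$. Either may be infinite. There is an even drop exactly when $0<k<\infty$, and an odd drop exactly when $0<l<\infty$.

Write $E=X\times\mathbb R^2$ up to isomorphism, so that $\dim X_2/X=\dim E_2/E$. Choose a closed subspace $Z\subset X$ as follows.

- If there is no even drop, take $Z$ of dimension $3$.
- If there is only an even drop, take $Z$ separable, non-reflexive, and of codimension at least $3$.
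- If there are two drops, use (A5) to take $Z$ separable and non-reflexive, with $X/Z$ non-reflexive.

In each case $Z$ and $X/Z$ have dimension at least $3$, and $X/Z$ is non-reflexive if there is an odd drop.

We shall also use the compact convex set

$$N=\{(\xi,\eta,u)\in\mathbb R^3:|\xi|\le u\le1,\ \xi^2\le\eta\le u\}.$$

It has property (a). Its cone contains $(1,\delta,1)$ for $0<\delta\le1$ but not $(1,0,1)$, so that cone is not closed.

If $k=\infty$, take $M=\{0\}$. If $k=0$, take a copy of $N$ in $Z_1$. Otherwise take the weak-* compact set given by Prop. 2 for the integer $k$.

If $l=\infty$, take $L=\{0\}$. If $l=0$, take a copy of $N$ in $X/Z$. Otherwise take the set given by Prop. 2 for the integer $l+1$.

By Lemmas 4 and 1, $S_{2j+1}$ is weak-* closed for $j<k$, and not norm closed for $j\ge k$. Likewise $S_{2j}$ is weak-* closed for $1\le j\le l$, and not norm closed for $j>l$. Hence $\varepsilon_n=q_{n+1}=e_n$ for all $n$. Q.E.D.

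## §7 - The size of the gap

Bratton asked whether the two programs still have equal values when his closedness hypothesis is dropped. We now show that a finite gap can be made to appear at any chosen even order, with any chosen ratio.

In this section the variable $x$ is free; that is, the positive cone of $E$ is $E$ itself. We suppose that $\{x:Tx\le b\}$ is the unit ball of $E$, so that $b\ge0$. Keep $b\in F$ fixed. For $a\in E_{2j+1}$, the programs of order $2j$ have the values

$$v_j(a)=\sup\{\langle x,a\rangle:T_{2j}x\le b\},\qquad d_j(a)=\inf\{\langle b,y\rangle:y\ge0,\ T_{2j+1}y=a\}.$$

By Goldstine's theorem the unit ball of $E_{2j}$ is feasible. So $\|a\|\le v_j(a)\le d_j(a)$. Define the *gap ratio of order $2j$* as the least $\gamma\ge1$ with $d_j\le\gamma v_j$, or $\infty$ if there is none.

**Theorem 3** - *A sequence $(\gamma_j)_{j\ge0}$ with $\gamma_0=1$ is the sequence of gap ratios of such a program if and only if it is bounded and nondecreasing.*

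*Each such sequence is obtained with $E=c_0$ and with $F=C[0,1]$ in its usual order. Moreover, one can arrange that whenever $\gamma_j=1$, the infimum $d_j(a)$ is attained for every $a\in E_{2j+1}$.*

First put $D_j=\{T_{2j+1}y:y\ge0,\ \langle b,y\rangle\le1\}$. Then $D_j\subset B$ and $D_j\subset D_{j+1}$. A point $x\in E_{2j}$ is feasible exactly when it is at most $1$ on $D_j$. By the bipolar theorem,

$$v_j(a)\le1\iff a\text{ lies in the weak-* closure of }D_j\text{ in }E_{2j+1}.\tag{6}$$

*The condition is necessary.* Since $d_0$ is finite everywhere, the closed convex set $\{T_1y:y\ge0,\ \|y\|\le1\}$ is absorbing. By Baire's theorem it contains a ball $\delta B$. By (A1) and (A2), the same inclusion holds for every $T_{2j+1}$. Hence $d_j(a)\le\|b\|\,\|a\|/\delta$, and the ratios are bounded.

Let $v_j(a)\le1$. By (6), some net in $D_j$ converges weak-* to $a$. Let $\hat a$ be a weak-* cluster point of this net in $E_{2j+3}$. Then $v_{j+1}(\hat a)\le1$ by (6), and $\hat a$ restricts to $a$ on $E_{2j}$.

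Any $y$ which is dual feasible for $\hat a$ restricts on $F_{2j}$ to one which is dual feasible for $a$, with the same value. Thus $d_j(a)\le d_{j+1}(\hat a)\le\gamma_{j+1}$. It follows that $\gamma_j\le\gamma_{j+1}$.

*The condition is sufficient.* Take $E=c_0(\Gamma)$ and $W=E_1=\ell_1(\Gamma)$. Let $\Pi_k$ be the coordinate projection of $W$ onto the sequences of length exactly $k$. Put

$$g_m(\nu)=\sup\{\gamma_k\,\beta_m^k(\Pi_k\nu):\gamma_k>1\},$$

an empty supremum being $0$. With $D=B$, define $L\subset W\times\mathbb R$ by (4). It is convex, and compact and metrizable in the weak-* topology.

Map the Cantor set continuously onto $L$, and extend the map affinely across the complementary intervals. This gives a weak-* continuous surjection $s\mapsto(\nu_s,u_s)$ of $[0,1]$ onto $L$. Define

$$(Tx)(s)=\langle x,\nu_s\rangle,\qquad b(s)=u_s.$$

The map $y\mapsto(T_1y,\langle b,y\rangle)$ sends the positive measures of mass at most $1$ onto $L$. By (A1) and (A2), the pairs $(T_{2j+1}y,\langle b,y\rangle)$ with $y\ge0$ make up $\operatorname{cone}L^{[j]}$.

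By Lemma 3, this cone contains $(a,u)$ if $\|a\|\le u$ and $\lambda_j(a)<u$. It contains $(a,u)$ only if $\|a\|\le u$ and $\lambda_j(a)\le u$. Therefore

$$d_j(a)=\max\{\|a\|,\lambda_j(a)\},\tag{7}$$

and the infimum is attained if $\lambda_j(a)=0$.

Let $\bar\gamma=\sup_k\gamma_k$. Separating the terms $k\le j$ from the terms $k>j$ gives

$$g_m\le\max\{\gamma_j\|\cdot\|,\ \bar\gamma\,\beta_m^{j+1}\},$$

where the first entry can be omitted if $\gamma_j=1$. By the interlacing lemma, $\lambda_j\le\gamma_j\|\cdot\|$, and $\lambda_j=0$ if $\gamma_j=1$.

In particular $\lambda_0=0$, so $\operatorname{cone}L=\{(\nu,u):\|\nu\|\le u\}$. Hence $Tx\le b$ does define the unit ball of $E$. By (7), the gap ratio of order $2j$ is at most $\gamma_j$, and the assertion on attainment holds.

It remains to reach the ratio $\gamma_j$ when $\gamma_j>1$. Apply Lemma 2 with $k=j$ to the set $\Pi_j(B)$. Take the unit vectors for the $y_{\mathbf n}$. Take for $\varphi_{\mathbf m}$ the function equal to $\gamma_j$ on the sequences of length $j$ in the box of $\mathbf m$, and to $0$ elsewhere. Here $c=\gamma_j$ and $c'=0$. The resulting point $a=z_\infty$ has

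$$d_j(a)\ge\lambda_j(a)\ge\gamma_j.$$

On the other hand, $g_m\circ\Pi_j\le\gamma_j\beta_m^j$. So (A1), (A3) and the interlacing lemma give $\lambda_{j-1}(z_r)=0$ for every $r$. Since $\|z_r\|\le1$, it follows that $z_r\in D_{j-1}\subset D_j$. As $a$ is a weak-* cluster point of the $z_r$, (6) gives $v_j(a)\le1$. Q.E.D.

## § Appendix - Convex sets and seminorms in the bidual

The following facts are standard. In (A1)–(A3) it suffices to treat $j=1$ and iterate.

**(A1)** If $A$ is bounded and convex and $R$ is a bounded operator, then $R_{2j}(A^{[j]})=(RA)^{[j]}$, by weak-* compactness. For a closed convex cone, $P^{[j]}=P_{2j}$, by the bipolar theorem.

**(A2)** Suppose that the convex sets $U_1,\dots,U_r$ have a common interior point lying in the convex set $A$. Then

$$(A\cap U_1\cap\dots\cap U_r)^{[j]}=A^{[j]}\cap U_1^{[j]}\cap\dots\cap U_r^{[j]}.$$

Indeed, by the Moreau–Rockafellar theorem, the support function of the intersection is the infimal convolution of the separate support functions. An element of the bidual dominated by each of these is dominated by their convolution. The interior point remains interior in the bidual, by Goldstine's theorem. In particular, $(P\cap B)^{[j]}=P_{2j}\cap B$.

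**(A3)** Let $g$ be a continuous seminorm, and $G$ the set of functionals it dominates. For $j\ge1$, $g^{[j]}$ is the support function of $G^{[j-1]}$. It extends $g^{[j-1]}$, and its epigraph is $(\operatorname{epi}g)^{[j]}$.

The operation $g\mapsto g^{[j]}$ preserves inequalities and sends the norm to the norm. It commutes with finite sums and finite maxima, and $(g\circ R)^{[j]}=g^{[j]}\circ R_{2j}$. To see this, note that the corresponding sets of dominated functionals are the sum, the convex hull of the union, and $R_1(G)$.

**(A4)** By Kakutani's theorem, $\ell_\infty(\Gamma)$ and its even duals are, as Banach lattices with unit, spaces $C(\Omega)$. The canonical embeddings preserve the unit and the lattice operations.

The functions with values in $\{0,1\}$ are characterized by $f\wedge(1-f)=0$. A lattice supremum of such functions is again one, by the infinite distributive law.

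**(A5)** A *triangular system* in $X$ is a pair of bounded sequences $x_n\in X$, $f_m\in X_1$ with $f_m(x_n)=1$ for $m\le n$ and $f_m(x_n)=0$ for $m>n$. A Banach space has one exactly when it is non-reflexive.⁹

If $\dim X_2/X\ge2$, the usual construction gives two such systems at once. Take $z^1,z^2\in X_2$ independent modulo $X$. Take $\zeta^1,\zeta^2\in X_3$ vanishing on $X$, with $\zeta^a(z^b)=\delta_{ab}$.

By Helly's lemma, choose the following in turn for $m=1,2,\dots$, keeping all the norms bounded:

- $f^a_m\in X_1$ agreeing with $\zeta^a$ on $z^1,z^2$ and on all $x^b_n$ with $n<m$;
- $x^b_m\in X$ agreeing with $z^b$ on all $f^a_i$ with $i\le m$.

Then $f_m^a(x_n^b)$ equals $\delta_{ab}$ for $m\le n$, and $0$ for $m>n$. The closed span $Z$ of the $x_n^1$ is separable and non-reflexive. The $f_m^2$ vanish on $Z$, so the second system passes to $X/Z$. Hence $X/Z$ is non-reflexive too.

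## Footnotes

(1) D. Bratton, *The duality theorem in linear programming*, Cowles Commission Discussion Paper, Mathematics No. 427 (1955). His Theorem 1 sharpens a theorem of L. Hurwicz.

(2) R. J. Duffin, *Infinite programs*, in Linear Inequalities and Related Systems, Princeton (1956); K. S. Kretschmer, *Programmes in paired spaces*, Canad. J. Math. 13 (1961). For a recent account see C. Zălinescu, *On the duality gap and Gale's example in conic linear programming*, arXiv:2205.12631.

(3) H. Mirkil, *New characterizations of polyhedral cones*, Canad. J. Math. 9 (1957).

(4) G. J. O. Jameson, *The duality of pairs of wedges*, Proc. London Math. Soc. 24 (1972).

(5) R. Correa, A. Hantoute and M. A. López, *Relaxation in infinite convex programming under Slater-type regularity conditions*, arXiv:2602.05457. Their §2 also records the sum and maximum rules used in (A3).

(6) Z. Silber, *Weak\* derived sets of convex sets in duals of non-reflexive spaces*, arXiv:2101.10684; M. I. Ostrovskii, *Weak\* closures and derived sets for convex sets in dual Banach spaces*, arXiv:2112.04670.

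(7) This is a case of the additivity of $\dim E''/E$ over a subspace and its quotient: P. Civin and B. Yood, *Quasi-reflexive spaces*, Proc. Amer. Math. Soc. 8 (1957).

(8) I take the use of interlaced indices and of limits in successive duals from W. J. Davis, W. B. Johnson and J. Lindenstrauss, *The $\ell_1^n$ problem and degrees of non-reflexivity*, Studia Math. 55 (1976), and N. J. Kalton, *Coarse and uniform embeddings into reflexive spaces*, Quart. J. Math. 58 (2007).

(9) V. Pták, *Biorthogonal systems and reflexivity of Banach spaces*, Czechoslovak Math. J. 9 (1959); R. C. James, *Weak compactness and reflexivity*, Israel J. Math. 2 (1964).
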